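# Convergence analysis of Xu's LMSER learning algorithm with any number of units up to the critical learning rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The deterministic discrete time (DDT) system of Xu's LMSER algorithm is studied for a constant learning rate $\eta$ and any number $r$ of units. Let $\sigma$ be the largest eigenvalue of a positive definite correlation matrix. It is proven that if $\eta\sigma\le 1/2$, then every trajectory starting in the spectral norm ball $\|W\|^2<1+1/(\eta\sigma)$ converges, and almost every one converges to an orthonormal basis of a principal subspace. The convergence is exponential when $\eta\sigma<1/2$, and no eigenvalue gap is needed. The learning rate bound and the radius are both optimal for every such matrix and every $r$ up to its dimension. For singular matrices the same conclusions hold in the ball $\|W\|^2<2$, for $r$ up to the rank. For $1/2<\eta\sigma\le2/3$, the weights fail to converge from almost every point of this ball, but the subspace they span still converges exponentially.

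*Keywords:* Principal subspace analysis; Xu's learning algorithm; Weight-tied linear autoencoder; Deterministic discrete time system; Edge of stability

## 1. Introduction

Since the work of Oja [14], linear neural networks have been used to compute principal components without explicit orthogonalization. Xu's LMSER algorithm [16] does so by gradient descent on the reconstruction error of what is now called a weight-tied linear autoencoder. The critical points of this error are well understood [3,16,17], and its gradient flow from orthonormal initial weights is analyzed in [2]. A flow, however, does not tell which constant learning rates may be used. That question leads to the DDT system [18,19].

Lv, Yi and Tan [12] studied the DDT system of LMSER with one unit. Their Theorem 3 asserts convergence to a unit principal eigenvector when $\eta\sigma\le1/4$, $\|w(0)\|^2\le1+1/(2\eta\sigma)$, and $w(0)$ is not orthogonal to the top eigenspace. Lv and Yi [11] later gave local stability conditions and exhibited chaos numerically.

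For several units, Karhunen [8] obtained boundedness conditions for Oja's subspace rule. Gao, Li and Lu [5] proved almost everywhere convergence of a related triangularized iteration, with a step size of order $4^{-r}$. An analogous small-step result for the triangularized gradient of the LMSER objective is reported in [4]. Convergence up to the stability threshold is known for scalar factorization [10] and rank-one factorization [13], which have a different objective. To our knowledge, no global result reaches this threshold for LMSER with a general correlation matrix.

This paper proves such a result for any number of units. Compared with [12], the admissible learning rate is doubled, the ball of initial points is enlarged, and both become optimal. There are two obstacles. The reconstruction error need not decrease at the critical rate. Also, $WW^T$ does not commute with the correlation matrix, so the coordinatewise method of [12] does not extend to several units. We use a comparison lemma for the extreme singular values of $W$, and we show that the variance captured by the column space is eventually non-decreasing even when the weights oscillate.

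Section 2 gives the formulation. Section 3 derives invariant sets and an ultimate bound. Convergence is proven in Section 4, where Theorem 3 is the main result. Section 5 shows that the constants are optimal, and Section 6 concludes.

## 2. Formulation and preliminaries

Let $C=E[xx^T]\ne0$ be the $n\times n$ correlation matrix, with eigenvalues $\sigma=\lambda_1\ge\dots\ge\lambda_n\ge0$, and let $V_\sigma$ be the eigenspace of $\sigma$. The DDT system of the symmetric LMSER rule is
$$W(k+1)=W(k)+\eta\big[2CW(k)-CW(k)W^T(k)W(k)-W(k)W^T(k)CW(k)\big],\tag{1}$$
where $W(k)\in R^{n\times r}$. It is gradient descent on $J(W)=\frac12E\|x-WW^Tx\|^2$. For $r=1$ it is system (3) of [12].

Put $A=\eta C$, $a=\eta\sigma$, and
$$M(P)=I+(I-P)A+A(I-P),\qquad F(W)=M(WW^T)W,\qquad f(P)=M(P)PM(P).$$
With $P(k)=W(k)W^T(k)$, we have $W(k+1)=F(W(k))$ and $P(k+1)=f(P(k))$.

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the semidefinite order. A sequence is *exponentially small* if it is $O(\theta^k)$ for some $\theta<1$; the constants may depend on the trajectory. Define
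$$\rho=\begin{cases}1+1/a&\text{if }C\succ0\text{ and }a\le\frac12,\\2&\text{otherwise,}\end{cases}\qquad\qquad \gamma_0=\begin{cases}4/3&\text{if }a\le\frac12,\\3/2&\text{otherwise.}\end{cases}$$

**Definition 1.** A matrix $W$ is an *equilibrium* if $F(W)=W$. A *principal subspace* is an $r$-dimensional invariant subspace on which $C$ has the eigenvalues $\lambda_1,\dots,\lambda_r$. An equilibrium is *principal* if its columns are an orthonormal basis of such a subspace.

**Definition 2.** A set $S$ of weight matrices is *invariant* if $F(S)\subset S$.

**Definition 3.** The *limit set* $\Omega$ of a bounded trajectory is the set of accumulation points of $P(k)$.

The set $\Omega$ is compact, $f(\Omega)=\Omega$, and the distance from $P(k)$ to $\Omega$ tends to zero. The first lemma is a form of the classical description of the critical points [3,16,17].

**Lemma 1.** *Let $W$ be an equilibrium.*

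*(i) $A$ and $WW^T$ have a common orthonormal eigenbasis $v_i$, with respective eigenvalues $a_i,p_i$ satisfying $a_ip_i(1-p_i)=0$.*

*(ii) If $r\le\operatorname{rank}C$, $\|W\|^2<\rho$ and $W$ is not principal, then $DF(W)$ has an eigenvalue greater than $1$.*

*(iii) If $W$ is principal, then $1-4a$ is an eigenvalue of $DF(W)$.*

The proof is in the Appendix.

## 3. Invariant set and ultimate bound

Large initial weights lead to divergence. Let $v\in V_\sigma$ be a unit vector and $u(k)=W^T(k)v$. Then
$$u(k+1)=\big[(1+2a)I-aW^T(k)W(k)-W^T(k)AW(k)\big]u(k).$$
Take the inner product with $u(k)$, and use $W^TW\succeq uu^T$ and $W^TAW\succeq a\,uu^T$. This gives
$$\|u(k+1)\|\ge\big(2a\|u(k)\|^2-2a-1\big)\|u(k)\|.\tag{2}$$
So the trajectory diverges whenever $\|u(0)\|^2>1+1/a$.

The next lemma reduces bounds on $f(P)$ to scalar inequalities, without assuming that $P$ and $A$ commute. Its proof is an instance of the S-procedure of control theory.

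**Lemma 2.** *Let $0\preceq A\preceq\alpha I$ with $\alpha>0$, and let $P\succeq0$. Let $\gamma=1+c>0$ with $c\ne0$, and put $b=\alpha c$. Write each eigenvalue of $P$ as $g=1+ct$, and set*
$$h=\tfrac b2(1+t^2),\qquad \kappa=\alpha g(1-t),\qquad \Theta=1-h-\kappa+\tfrac b4\kappa(1+t)^2.$$
*Suppose that for every eigenvalue we have $t\le1$ and $h<1$, and that $\Theta>0$ whenever $t<1$. Then $c(\gamma I-f(P))\succeq0$. If $A\succ0$, then $c(\gamma I-f(P))\succ0$.*

The proof is in the Appendix. Note that
$$h+\kappa=\alpha\psi(t),\qquad \psi(t)=1+\tfrac c2(1-t^2)-(1-c)t.\tag{3}$$
When $c>0$ and $t\le1$, we have $\kappa\ge0$ and $b>0$. In that case $\alpha\psi(t)<1$ implies both $h<1$ and $\Theta>0$.

**Theorem 1.** *Suppose that $\eta\sigma\le2/3$ and $\gamma_0\le\gamma<\rho$. Then*
$$S_\gamma=\{W\in R^{n\times r}:\|W\|^2\le\gamma\}$$
*is invariant. If $C\succ0$ and $\gamma>\gamma_0$, then $F$ maps $S_\gamma$ into its interior.*

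**Proof.** The case $\gamma=\gamma_0$ follows by intersection, so let $\gamma>\gamma_0$. Apply Lemma 2 with $\alpha=a$. Here $-1/c\le t\le1$.

*Case 1: $c<1$.* The maximum of $\psi$ on the real line is $c+1/(2c)$. This is less than $2$ for $1/3<c<1$, and less than $3/2$ for $1/2<c<1$. Hence $a\psi<1$.

*Case 2: $c\ge1$.* Then $\rho>2$, so $a\le1/2$ and $b<1$. Since $|t|\le1$, we have $h<1$. We claim that
$$\kappa\le\frac{2+2t}{3+t}.$$
For $t\ge0$, this follows from $\kappa\le(\frac12+t)(1-t)\le\frac9{16}<\frac23$. For $t<0$, it follows from $0\le ag\le(1+t)/2$ and $(1-t)(3+t)\le4$.

Therefore $1-\kappa\ge(1-t)/(3+t)$. Also $1-\frac b4(1+t)^2\ge(1-t)(3+t)/4$. Thus
$$\Theta=(1-\kappa)\Big(1-\frac b4(1+t)^2\Big)-\frac b4(1-t)^2\ge\frac{(1-b)(1-t)^2}{4},$$
which is positive for $t<1$. □

**Theorem 2.** *Suppose that $\eta\sigma\le2/3$ and $\|W(0)\|^2<\rho$. Then every $P\in\Omega$ has the form $P'\oplus P''$ on $\operatorname{ran}C\oplus\ker C$, with $\|P'\|\le\gamma_0$ and $\|P''\|<2$. In particular, $\limsup\|W(k)\|^2\le\gamma_0$ if $C\succ0$.*

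**Proof.** Suppose first that $C$ is singular, so that $\rho=2$. Let $U$ be the orthogonal projector onto $\ker C$. Then $UF(W)=UW(I-H)$ with $H=W^TAW$. By Theorem 1, $0\preceq H\preceq\frac43I$ along the trajectory. Hence
$$\|UW\|_F^2-\|UF(W)\|_F^2=\operatorname{tr}\big[UW(2H-H^2)W^TU\big]\ge\tfrac23\|A^{1/2}WW^TU\|_F^2.$$
Summing over $k$ shows that $AP(k)U\to0$. This gives the block form, and Theorem 1 gives $\|P''\|<2$. If $C\succ0$, simply put $P'=P$.

The blocks $P'$ form a compact set. The map $f$ associated with the positive definite restriction of $A$ to $\operatorname{ran}C$ sends this set onto itself. Let $\gamma<\rho$ be the largest norm in the set. If $\gamma>\gamma_0$, Theorem 1 shows that every image has norm less than $\gamma$, a contradiction. □

## 4. Convergence analysis

The main theorem needs four further lemmas. The first gives a nested family of invariant sets. Nested sets and limit sets are also combined in Moon's analysis of rank-one factorization [13], where the sets are ellipsoids. Here they are the matrix intervals
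$$K_\tau=\{P:(2-\tau)I\preceq P\preceq(2-1/\tau)I\},\qquad1\le\tau<2,$$
which shrink to $K_1=\{I\}$.

**Lemma 3.** *If $0\prec A\preceq\frac12I$ and $1<\tau<2$, then $f$ maps $K_\tau$ into its interior in the space of symmetric matrices.*

**Proof.** Apply Lemma 2 with $\alpha=1/2$, once with $c=1-1/\tau$ and once with $c=1-\tau$. In both cases $-1/(1-c)\le t\le1$, so (3) gives
$$\psi(t)\le2+\tfrac c2(1-t^2).$$

Let $c>0$. For $t<-1$ this bound gives $\psi<2$. For $|t|\le1$ we have $\psi\le1+c/2+(1-c)<2$. This proves the strict upper bound on $f(P)$.

Let $c<0$. Then $h<0$, $t>-1$ and $g<3/2$. For $t<1$,
$$\Theta\ge-\frac c4(1-t^2)+\frac c8\kappa(1+t)^2=\frac{|c|}4(1-t^2)\Big(1-\frac{g(1+t)}4\Big)>0.$$
This proves the strict lower bound. □

**Lemma 4.** *Put $T=2I-P$, $M=M(P)$ and $\Phi=TM+MT-TAT$. If $0\preceq A\preceq\frac23I$ and $0\preceq P\preceq\frac32I$, then $T$, $M$ and $\Phi$ are positive definite.*

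The proof is in the Appendix. Let $\Pi(k)$ be the orthogonal projector onto the column space of $W(k)$, and let $\phi(k)=\operatorname{tr}(A\Pi(k))$.

**Lemma 5.** *Suppose that $\eta\sigma\le2/3$ and $\|W(0)\|^2<\rho$. For large $k$, the rank of $W(k)$ is constant and $\phi(k)$ is non-decreasing. Moreover, $\Pi(k)$ converges exponentially to the projector onto an invariant subspace of $C$.*

**Proof.** At any point of $\Omega$, the matrices $T,M,\Phi$ are block diagonal by Theorem 2. Their blocks on $\operatorname{ran}C$ are positive definite by Lemma 4. Their blocks on $\ker C$ are $2I-P''$, $I$ and $2(2I-P'')$. By compactness there is $\beta>0$ such that $T,M,\Phi\succeq\beta I$ at $P(k)$ for all large $k$. From then on the rank is constant, and we may assume it is positive.

Fix such a $k$. Let $Q$ and $Q_\perp$ be orthonormal bases of the column space and of its orthogonal complement. Put
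$$B=Q^TAQ,\quad R=Q_\perp^TAQ,\quad \hat T=Q^TTQ,\quad N=Q^TMQ,\quad \Gamma=N\hat T^{-1}.$$
Since $TQ=Q\hat T$ and $P(k)Q_\perp=0$, we have $MQ=QN+Q_\perp R\hat T$. The next column space is therefore spanned by $Q+Q_\perp X$, where $R=X\Gamma$. With $Y=X^TX(I+X^TX)^{-1}\succeq0$, it follows that
$$\|\Pi(k+1)-\Pi(k)\|_F^2=2\operatorname{tr}Y.$$
Discarding the non-negative contribution of $Q_\perp^TAQ_\perp$, we obtain
$$\begin{aligned}\phi(k+1)-\phi(k)&\ge\operatorname{tr}\big[(I+X^TX)^{-1}(B+R^TX+X^TR)\big]-\operatorname{tr}B\\&=\operatorname{tr}\big[Y(\Gamma+\Gamma^T-B)\big]\\&=\operatorname{tr}\big[Y\hat T^{-1}Q^T\Phi Q\hat T^{-1}\big]\ge\frac\beta8\|\Pi(k+1)-\Pi(k)\|_F^2.\end{aligned}\tag{4}$$
The last step uses $\hat T\preceq2I$. So $\phi(k)$ increases to a limit $\phi^*$. Since $X$ and $\Gamma$ are bounded uniformly in $k$,
$$\|A\Pi(k)-\Pi(k)A\|_F^2=2\|R\|_F^2=O(\delta_k),\qquad\delta_k=\phi(k+1)-\phi(k)\to0.\tag{5}$$

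We finish with an argument of Łojasiewicz type (cf. [1]). Split $\Pi=\Pi(k)$ into blocks $\Pi_{\mu\nu}$ along the eigenspaces of $A$. By (5), $\|\Pi_{\mu\nu}\|_F^2=O(\delta_k)$ for $\mu\ne\nu$. Hence
$$\Pi_{\mu\mu}-\Pi_{\mu\mu}^2=\sum_{\nu\ne\mu}\Pi_{\mu\nu}\Pi_{\nu\mu}=O(\delta_k),$$
and each $\operatorname{tr}\Pi_{\mu\mu}$ is within $O(\delta_k)$ of an integer. Thus $\phi(k)=\sum_\mu\mu\operatorname{tr}\Pi_{\mu\mu}$ is within $O(\delta_k)$ of a fixed finite set. That set must contain $\phi^*$, and so $\phi^*-\phi(k)=O(\delta_k)$.

It follows that $\phi^*-\phi(k)$ decays geometrically. By (4), $\Pi(k)$ converges exponentially. By (5), the limit commutes with $A$. □

The next lemma is the saddle avoidance principle of [9,15], in a form that does not require $F$ to be invertible.

**Lemma 6.** *Consider the equilibria at which $DF$ has an eigenvalue of modulus greater than $1$. The initial points whose trajectories converge to one of them form a Lebesgue null set.*

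The proof is in the Appendix.

**Theorem 3.** *Suppose that $\eta\sigma\le1/2$, and that*
$$\|W(0)\|^2<1+\frac1{\eta\sigma}\ \text{ if }C\succ0,\qquad\qquad\|W(0)\|^2<2\ \text{ if }C\text{ is singular}.$$

*(i) The trajectory of (1) converges to an equilibrium. If $\eta\sigma<1/2$, it converges exponentially.*

*(ii) If $r\le\operatorname{rank}C$, then for almost every such $W(0)$ the columns of the limit are an orthonormal basis of a principal subspace.*

**Proof.** Part (ii) follows from (i), Theorem 1, Lemma 1(ii) and Lemma 6. We prove (i) by induction on $r$, for all $n$ and $C$ at once. The case $r=0$ is trivial.

Suppose that some $W(k)$ has rank $r'<r$. Write it as $W'\Xi^T$ with $\Xi^T\Xi=I_{r'}$. Since $F(W'\Xi^T)=F(W')\Xi^T$, the induction hypothesis applies. We may therefore assume that every $W(k)$ has rank $r$.

Let $V$ be the limit subspace from Lemma 5, with orthonormal basis $Q_*$. Write $V=V_+\oplus V_0$, where $V_+=V\cap\operatorname{ran}C$ and $V_0=V\cap\ker C$. For any matrix $P$, let $P_+$ denote its compression to $V_+$. Let $M_+$ and $f_+$ be the maps associated with $A_+\succ0$.

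Each $P\in\Omega$ vanishes on $V^\perp$. By Theorem 2 it is block diagonal on $V_+\oplus V_0$, and
$$\|P_+\|\le4/3,\qquad f(P)_+=f_+(P_+).\tag{6}$$
If $V_+=\{0\}$, Steps 1 and 2 are not needed.

*Step 1: $P_+$ is invertible for some $P\in\Omega$.* This is an average Lyapunov function argument (cf. [7]). Let $d_k=\det N$, with $N$ as in Lemma 5 at time $k$. In the notation of that lemma, $Q^TW(k+1)=NQ^TW(k)$, so
$$\det\big(W^T(k+1)W(k+1)\big)\ge d_k^2\det\big(W^T(k)W(k)\big).\tag{7}$$
Put $d(P)=\det(Q_*^TM(P)Q_*)$. Then $d_k-d(P(k))\to0$, and $d(P)=\det M_+(P_+)>0$ on $\Omega$.

Suppose that $P_+$ is singular for every $P\in\Omega$. Each $P_+$ is then $ZZ^T$ for a matrix $Z$ with $r-1$ columns. By (6) and the induction hypothesis, the trajectory of $Z$ for $A_+$ converges to an equilibrium. By Lemma 1(i), $f_+^j(P_+)$ therefore converges to a projector $\bar P$ that commutes with $A_+$. This projector is a limit of singular matrices, so it is singular. Hence
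$$d(f^j(P))\to\det\big(I+2A_+(I-\bar P)\big)>1.$$

So for each $P\in\Omega$ there is an $m$ with $\prod_{j<m}d(f^j(P))>3$. This inequality holds on a neighbourhood of $P$, and finitely many such neighbourhoods cover $\Omega$. Consequently, for every large $k$ there is an $m\ge1$ with $d_k\cdots d_{k+m-1}>2$. By (7) the trajectory is unbounded, contradicting Theorem 1.

*Step 2: $P_+=I$ for every $P\in\Omega$.* By (6), the invertible matrix from Step 1 lies in the interior of some $K_\tau$ with $1<\tau<2$. Thus $P(k)_+\in K_\tau$ for arbitrarily large $k$. Also by (6),
$$P(k+1)_+-f_+(P(k)_+)\to0.$$
By Lemma 3, $f_+(K_\tau)$ is a compact subset of the interior of $K_\tau$. Therefore $P(k)_+\in K_\tau$ for all large $k$.

Now take the least $\tau\ge1$ for which $K_\tau$ contains the compact set $\Omega_+=\{P_+:P\in\Omega\}$. If $\tau>1$, then $\Omega_+=f_+(\Omega_+)$ lies in the interior of $K_\tau$, contradicting minimality. So $\Omega_+=\{I\}$.

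*Step 3: $W(k)$ converges.* Write $\varepsilon_k$ for any exponentially small term, and put $Z(k)=Q_*^TW(k)$. By Lemma 5,
$$W(k)=Q_*Z(k)+\varepsilon_k,\qquad Z(k+1)=F(Z(k))+\varepsilon_k,$$
where $A,M,F,f$ now refer to the restriction of $A$ to $V$.

Split $V=V_1\oplus V_2\oplus V_0$, where $A=\frac12I$ on $V_1$ and $0\prec A\prec\frac12I$ on $V_2$. Decompose $G=ZZ^T$ as
$$G=L+D,\qquad L=\operatorname{diag}(G_{11},I,G_{00}),$$
and put $\hat L=\operatorname{diag}(I,I,G_{00})$. By Step 2 and the block form on $\Omega$, we have $D(k)\to0$ and $L(k)-\hat L(k)\to0$. Moreover
$$M(L)=\operatorname{diag}(2I-G_{11},I,I),\tag{8}$$
so $f(L)$ is again block diagonal with middle block $I$.

Since $M(\hat L)=I$,
$$Df(\hat L)[D]=D-(AD+DA)\hat L-\hat L(AD+DA).$$
Choose a common eigenbasis of $A$ and $\hat L$ adapted to the splitting, with eigenvalues $a_i,p_i$. The derivative multiplies $D_{ij}$ by $1-(a_i+a_j)(p_i+p_j)$. There are three kinds of blocks.

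- The blocks $11$ and $00$ of $D$ are zero.
- In the blocks $12$ and $22$, the multiplier is $1-2(a_i+a_j)\in(-1,1)$.
- In the blocks $10$ and $20$, it is $1-a_i(1+p_j)\in[-\frac12,1-a_i]$, because $0\le p_j\le2$ whenever $V_0\ne\{0\}$.

Thus there is a $\theta<1$, independent of $k$, that bounds the moduli of all relevant multipliers. Since $G(k+1)=f(G(k))+\varepsilon_k$, comparing $f(L+D)$ with $f(L)$ gives
$$\|D(k+1)\|_F\le(\theta+o(1))\|D(k)\|_F+\varepsilon_k.$$
Hence $D(k)$ is exponentially small.

By (8), the row blocks $Z_2(k)$ and $Z_0(k)$ have exponentially small increments, so they converge exponentially. If $a<1/2$, then $V_1=\{0\}$ and the proof is finished.

If $V_1\ne\{0\}$, then $Z_1Z_1^T\to I$ and
$$Z_1(k+1)=\big(2I-Z_1(k)Z_1^T(k)\big)Z_1(k)+\varepsilon_k.$$
Near the compact set $\{Z_1Z_1^T=I\}$, the polar factor $(Z_1Z_1^T)^{-1/2}Z_1$ is a smooth function of $Z_1$, and it is unchanged when $Z_1$ is multiplied by $2I-Z_1Z_1^T$. Its increments along the trajectory are therefore exponentially small. So it converges, and hence so does $Z_1(k)$. □

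Lemma 5 also applies beyond the critical rate. The next theorem identifies its limit under explicit conditions.

**Theorem 4.** *Suppose that $\eta\sigma\le2/3$ and $\|W(0)\|^2<\rho$. Then the column space of $W(k)$ converges exponentially to an invariant subspace of $C$. The limit is a principal subspace in each of the following cases.*

*(a) $r=1$, $\|w(0)\|^2<1+1/(2\eta\sigma)$ and $w(0)\notin V_\sigma^\perp$. If also $\eta\sigma\le1/2$, then $w(k)$ converges to a unit vector of $V_\sigma$.*

*(b) $W(0)$ has rank $r<n$, $\|W(0)\|^2\le3/2$ and $\operatorname{tr}(C\Pi(0))>\lambda_1+\dots+\lambda_{r-1}+\lambda_{r+1}$.*

**Proof.** The first assertion is Lemma 5.

(a) We compare eigencoordinates as in [12]. With $s=\|w\|^2$, the coordinate $z_i$ belonging to an eigenvalue $a_i$ of $A$ is multiplied at each step by
$$m_i=1+a_i(2-s)-w^TAw.\tag{9}$$
Choose a coordinate $z_1$ in $V_\sigma$ with $z_1(0)\ne0$. Theorem 1 keeps $s<1+1/(2a)$. So $m_1\ge1+2a(1-s)>0$, and $z_1$ never vanishes.

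Suppose that the limit line is spanned by an eigenvector $v_j$ with $a_j<a$. In the notation of Lemma 5, for large $k$ we have $2-s=\hat T>0$ and $N\ge\beta$, while
$$m_j-N=(2-s)(a_j-w^TAw/s)\to0.$$
Hence $0<m_j<m_1$ for large $k$. Then $|z_1/z_j|$ is eventually increasing, although it tends to zero. This contradiction shows that the limit line lies in $V_\sigma$. The last claim follows from Theorem 3(i) and Step 2 of its proof.

(b) The set $S_{3/2}$ is invariant, so Lemma 4 applies at every step. The rank stays equal to $r$, and by (4), $\phi(k)$ is non-decreasing from $k=0$. On any non-principal $r$-dimensional invariant subspace, the trace of $C$ is at most $\lambda_1+\dots+\lambda_{r-1}+\lambda_{r+1}$. So the limit is principal. □

## 5. Examples and discussions

### 5.1. Optimality of the constants

*The learning rate.* If $\eta\sigma>1/2$, then $|1-4a|>1$. By Lemmas 1(iii) and 6, only a null set of initial points leads to a principal equilibrium. This holds for every $C$ and every $r\le n$. If $r\le\operatorname{rank}C$ and $1/2<\eta\sigma\le2/3$, Theorem 1 and Lemma 1(ii) further show that almost every trajectory from $\|W\|^2<2$ has no limit. Its column space nevertheless converges, by Theorem 4.

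*The endpoint.* Let $n=r=1$ and $\eta\sigma=1/2$. The error $e=1-w^2$ evolves by $e\mapsto-e+e^2+e^3$. The multiplier at $0$ is $-1$, so exponential convergence fails in general. Moreover, $J=\sigma e^2/2$ increases in one step whenever $-1<e<0$.

*The radius for $C\succ0$.* By (2), every trajectory from the open set $\|W^Tv\|^2>1+1/(\eta\sigma)$ diverges. This set meets every larger ball about the origin in a set of positive measure.

*The radius for singular $C$.* Let $r=1$ and $a\le1/2$, and let $a_-$ be the least positive eigenvalue of $A$. Write $w=x+y$ with $x\in\operatorname{ran}C$ and $y\in\ker C$, and fix $0<\epsilon<1$. As long as $\|y\|^2>2+\epsilon$ and $\|w\|^2<3$, the multipliers (9) lie in $[0,1-\epsilon a_-]$ on $\operatorname{ran}C$, and in $[1-\|x\|^2/2,1]$ on $\ker C$. Hence
$$\|x(k)\|\le(1-\epsilon a_-)^k\|x(0)\|,\qquad\|y(k)\|\ge\Big(1-\frac{\|x(0)\|^2}{2\epsilon a_-}\Big)\|y(0)\|.$$
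If the two conditions hold initially and $x(0)$ is small enough, they persist by induction. Then $w(k)$ converges to a vector of $\ker C$. So the squared radius $2$ cannot be increased, even for one unit. Such null-space trapping was found for a limiting gradient flow by Golikov, Gusev and Yarotsky [6].

### 5.2. Comparison with the one unit theorem

For $C\succ0$, the two results compare as follows.

| | Theorem 3 of [12] | Theorem 3 above |
|---|---|---|
| Number of units | $1$ | any $r\le n$ |
| Learning rate | $\eta\sigma\le1/4$ | $\eta\sigma\le1/2$ (optimal) |
| Squared radius | $1+1/(2\eta\sigma)$ | $1+1/(\eta\sigma)$ (optimal) |
| Excluded initial points | $V_\sigma^\perp$ | a null set |

For one unit, Theorem 4(a) shows that the excluded set is exactly $V_\sigma^\perp$ in the interior of the ball of [12], over the whole range $\eta\sigma\le1/2$.

Two qualifications to the statement in [12] are necessary. First, a vector of $V_\sigma$ on the boundary of that ball is mapped to zero. Second, [12] allows singular $C$, but its ball has squared radius at least $3$ and so contains the trapped trajectories of Section 5.1.

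## 6. Conclusions

For any number of units, the DDT system of the symmetric LMSER rule finds a principal subspace from almost every point of an explicit ball, up to and including the critical rate $\eta\sigma=1/2$. For a positive definite correlation matrix, neither the rate nor the ball can be enlarged. The column space continues to converge up to $\eta\sigma=2/3$.

We do not claim that $2/3$ is optimal. For $r>1$ and $\eta\sigma>1/2$, the limit subspace is proven principal only under the condition of Theorem 4(b). The stochastic algorithm and the sequential multi-unit variant displayed in [12] are not treated here.

## Appendix

**Proof of Lemma 1.** (i) With $P=WW^T$, we have $(M(P)-I)P=0$. In an eigenbasis of $P$ this reads
$$(2-p_i-p_j)A_{ij}p_j=0.$$
If $p_j\notin\{0,1\}$, then $A_{jj}=0$, so the $j$th row and column of $A\succeq0$ vanish. If $p_j=1$ and $p_i=0$, then $A_{ij}=0$. Thus $A$ commutes with $P$, and the diagonal equations in a common eigenbasis give the claim.

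(ii) Suppose that $p_i=0$, and that a unit vector $y$ satisfies $W^TWy=py$ and $W^TAWy=qy$. Since $W^Tv_i=W^TAv_i=0$, differentiation gives
$$DF(W)[v_iy^T]=\big(1+a_i(2-p)-q\big)v_iy^T.$$
Let $\mathcal I=\{j:a_j>0,\ p_j=1\}$.

If $|\mathcal I|<r$, choose $i\notin\mathcal I$ with $a_i>0$; then $p_i=0$. If $W$ has rank less than $r$, take $y\in\ker W$. Otherwise some $j$ has $a_j=0$ and $0<p_j<\rho=2$, and we take $y=W^Tv_j/\sqrt{p_j}$. In both cases $q=0$ and $p<2$, so the eigenvalue exceeds $1$.

If $|\mathcal I|=r$, then $W^TW=I$. Since $W$ is not principal, $a_i>a_j$ for some $i\notin\mathcal I$ and $j\in\mathcal I$. The choice $y=W^Tv_j$ gives the eigenvalue $1+a_i-a_j>1$.

(iii) Choose a unit vector $y$ with $Wy=v\in V_\sigma$. On the line $W+(z-1)vy^T$, the map $F$ acts as $z\mapsto z(1+2a(1-z^2))$. Its derivative at $z=1$ is $1-4a$. □

**Proof of Lemma 2.** Work in an eigenbasis of $P$, and put $\nu_i=1-bt_i$. With $\tilde A=A-\frac\alpha2I$, we have $\|\tilde A\|\le\alpha/2$ and
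$$\Delta:=M(P)-\operatorname{diag}(\nu_i)=(I-P)\tilde A+\tilde A(I-P).$$
Therefore
$$|x^T\Delta x|\le\alpha\|(I-P)x\|\,\|x\|\le\sum_i|h_i|x_i^2.$$
With $H=\operatorname{diag}(|h_i|)$, the symmetric matrix $H^{-1/2}\Delta H^{-1/2}$ thus has norm at most $1$. Given a vector $u$, define $y$ by $(\Delta u)_i=h_iy_i$. Then
$$\sum_i|h_i|y_i^2\le\sum_i|h_i|u_i^2,\qquad u^Tf(P)u=\sum_ig_i(\nu_iu_i+h_iy_i)^2.\tag{10}$$

Put $\ell=\gamma-gh$. This is positive: if $c>0$, then $g\le\gamma$ and $0<h<1$, and if $c<0$, then $h<0$. From
$$\gamma-g=c(1-t),\qquad1-h-\nu=-\tfrac b2(1-t)^2,\qquad1-h+\nu=2-\tfrac b2(1+t)^2,$$
we get $\ell(1-h)-g\nu^2=c(1-t)\Theta$. Completing the square in each coordinate now gives
$$u^T(\gamma I-f(P))u=\gamma\sum_ih_i(u_i^2-y_i^2)+\sum_ih_i\ell_i\Big(y_i-\frac{g_i\nu_i}{\ell_i}u_i\Big)^2+\gamma c\sum_i\frac{(1-t_i)\Theta_i}{\ell_i}u_i^2.$$
Each $h_i$ has the sign of $c$. By (10) and the hypotheses, each of the three terms is zero or has the sign of $c$. This proves the first claim.

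Suppose that the left side is zero, so that all three terms vanish. If $t_i<1$, then $u_i=y_i=0$. If $t_i=1$, then $\ell_i=g_i\nu_i$ and $\nu_i+h_i=1$, so $y_i=u_i$ and $(M(P)u)_i=u_i$. Thus $Pu=\gamma u$ and $M(P)u=u$. Consequently
$$0=u^T(M(P)-I)u=-2c\,u^TAu,$$
which forces $u=0$ when $A\succ0$. □

**Proof of Lemma 4.** The eigenvalues $t$ of $T$ lie in $[\frac12,2]$. On this interval,
$$0<\tfrac34+t(2-t)\le1+t,\qquad\tfrac49(1+t)^2\le2t,$$
and $\frac34+t(2-t)=1+t$ only at $t=\frac12$.

Expanding the definition gives $\Phi=2T-PTA-APT+TAT$. For a vector $x$, put $v=PTx$. Since $(\frac34x-v)^TA(\frac34x-v)\ge0$,
$$2v^TAx\le\tfrac23\big(\tfrac34x+v\big)^TA\big(\tfrac34x+v\big)\le\tfrac49\big\|\tfrac34x+v\big\|^2\le2x^TTx.$$
The last inequality is strict unless $Tx=x/2$. Hence $x^T\Phi x\ge(Tx)^TA(Tx)\ge0$.

If $x^T\Phi x=0$, then $Tx=x/2$ and $Ax=0$. In that case $x^T\Phi x=\|x\|^2$, so $x=0$. Thus $\Phi\succ0$, and also $TM+MT\succ0$. Finally, if $Mx=\mu x$ with $x\ne0$, then $2\mu\,x^TTx>0$, so $\mu>0$. □

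**Proof of Lemma 6.** Let $W_*$ be such an equilibrium. The derivative $DF(W_*)=I-\eta\nabla^2J(W_*)$ is symmetric. Split the space orthogonally into the span of its eigenvectors with eigenvalues of modulus greater than $1$, and the complement. Let $\mu>1$ be the least of these moduli. Choose $\epsilon>0$ with $\mu-2\epsilon>1+2\epsilon$, and an open ball about $W_*$ on which $F-DF(W_*)$ is $\epsilon$-Lipschitz.

Let $(\delta_u,\delta_c)$ be the difference of two trajectories that stay in this ball forever. If $\|\delta_u\|_F>\|\delta_c\|_F$ at some time, then at the next step
$$\|\delta_u^+\|_F\ge(\mu-2\epsilon)\|\delta_u\|_F>(1+2\epsilon)\|\delta_u\|_F\ge\|\delta_c^+\|_F.$$
The difference would then grow without bound, which is impossible. So the points whose trajectories stay in the ball lie on a Lipschitz graph of positive codimension, which is a null set.

Countably many such balls cover all the equilibria in question. Every trajectory converging to one of these equilibria eventually enters one of the corresponding null sets.

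Finally, $\det DF$ is a polynomial, and it is non-zero at $W=0$. Thus $F$ is a local diffeomorphism outside a closed null set. Preimages of null sets under $F$, and under its iterates, are therefore null. □
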